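\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb}
\usepackage[final]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\mbr}{{\mathbb R}}
\newcommand{\mbe}{{\mathbb E}}
\newcommand{\mbp}{{\mathbb P}}
\newcommand{\mbd}{{\mathbb D}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\ca}{{\mathcal A}}
\newcommand{\ovs}{\overline{\sigma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title[The Range of the Gaussian Limit]{The Exact Range of the Gaussian Limit for Spherical Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $L$ be a closed affine subspace of $l^2$, of finite codimension $m$, with no finitely supported normal vector. We find the exact asymptotics, as $k\to\infty$ and uniformly in $N\geq k$, of the total variation distance between the first $k$ coordinates on the slice $L\cap S^{N-1}(\sqrt N)$ and their Gaussian limit. It follows that no choice of $k=k(N)\to\infty$ makes this distance tend to zero for all hyperplanes. For functions of infinitely many variables, conditioned on $k\to\infty$ coordinates, we determine the Gaussian Sobolev spaces $\mbd^{s,p}$, $1<p<\infty$, on which the slice means converge to the Gaussian Radon transform. When $k=N$ the condition is $sp>m+1$.
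\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

The Gaussian Radon transform \cite{HS} of a function $f$ of infinitely many variables has as its value, at a closed affine subspace $L$ of $l^2$, the mean of $f$ under a Gaussian measure $\mu_L$ attached to $L$. Peterson and Sengupta \cite{PS} obtained this value, for $L$ of finite codimension, as the limit of the means of $f$ over the slices cut by $L$ from the spheres $S^{N-1}(\sqrt N)$. In their theorem $f$ depends on a fixed number $k$ of coordinates. For the whole sphere this restriction is unnecessary, since Diaconis and Freedman \cite{DF87} allow any $k=o(N)$. We determine how far it can be relaxed for slices, both when $k$ grows with $N$ and when $f$ depends on all the coordinates. The answer is governed by $k/N$ and by one further number for each equation defining $L$.

\subsection{Overview of the results}
Throughout, $L$ has finite codimension $m\geq1$, and no nonzero vector normal to $L$ is finitely supported. This is the hypothesis of \cite{PS}, imposed for every $k$. Let $\Delta(k,N)$ be the total variation distance between the laws of $(x_1,\ldots,x_k)$ on the $N$-th slice and under $\mu_L$. Theorem \ref{T:TV} gives an asymptotic formula for $\Delta(k,N)$. It implies that, for large $k$ and all $N\geq k$,
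\begin{equation}\label{E:order}
\Delta(k,N)\ \asymp\ \frac kN+\max_{u}\frac{\sum_{j>N}u_j^2}{\sum_{j>k}u_j^2},
\end{equation}
where $u$ runs over the nonzero normals to $L$.

The lower bound in (\ref{E:order}) shows that a fixed $k$ is the best possible hypothesis for general $L$: however slowly $k(N)$ tends to infinity, there is a hyperplane for which $\Delta(k(N),N)\to1$. Nor can the question be reduced to smaller codimension. The limit can fail for $L$ while every closed affine subspace properly containing $L$ has the full range $k=o(N)$ (Theorem \ref{T:examples}).

Next let $f$ depend on all the coordinates, and let $f_k$ be its conditional expectation under $\mu_L$ given the first $k$. For bounded $f$, the theorem of \cite{PS} says that the mean of $f_k$ over the $N$-th slice tends to $\int f\,d\mu_L$ when $k$ is fixed. Now let $k$ and $N$ grow together, the mean being taken in the sense of traces when necessary. We attach to the sequence of pairs $(k,N)$ an integer $r\in\{0,\ldots,m+1\}$. If $r=0$ the limit holds for all integrable $f$. If $r\geq1$ and $1<p<\infty$, it holds on the Gaussian Sobolev space $\mbd^{s,p}$ if and only if
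\begin{equation}\label{E:spr}
sp>r
\end{equation}
(Theorem \ref{T:Sob}). The counterexample at $sp=r$ is bounded, and all its $f_k$ are continuous.

These effects occur already for Brownian motion pinned at $m$ times and approximated by dyadic polygons. Take $k=2^n$, and let $N$ be a power of $2$ of order $k(\log k)^a$, where $a>0$. Then $r=\min(m,\lfloor 1/a\rfloor)$ for almost all pinning times, and $\Delta\to0$ exactly when $a>1$ (Theorem \ref{T:Wiener}).

\subsection{Related literature}\label{ss:rl}
Our starting point is \cite{PS}, which extends the result of Sengupta \cite{Sen} for hyperplanes. The limit was carried over to $L^p$ functions, $p>1$, in \cite{PS2}. Alam \cite{Alam} proved it for bounded continuous functions without the hypothesis on the normals. In all these works $k$ is fixed and no rate is given. The use of spheres of polygonal paths goes back to Wiener \cite{Wiener}.

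The closest quantitative results are those of Diaconis and Freedman. They proved the bound of order $k/N$ for the whole sphere in \cite{DF87}. In \cite{DF88} they obtained the exact constant, and the limit when $k/N$ converges, for identically distributed variables conditioned on their sum. Later work in that setting includes Dembo and Zeitouni \cite{DZ} and Asmussen and Glynn \cite{AG}; Chen and Huang \cite{CH} give exact constants for one-dimensional marginals of balls. Our expansion in subsection \ref{ss:radial} is a calculation of the Diaconis--Freedman type. The second term of (\ref{E:order}) is absent from these results. It arises because the slices come from one fixed subspace of $l^2$, whose equations are truncated at $N$.

A condition of the form (\ref{E:spr}) is familiar from traces and capacities on a fixed surface of codimension $r$ in Wiener space; see Watanabe \cite{Wat} and Feyel and de La Pradelle \cite{FP}. Here the surface moves with $N$, and the work lies in identifying $r$ and obtaining bounds independent of the dimension. Our counterexample is built from the usual cutoffs showing that a point has zero critical capacity \cite{AH}. The argument with binary digits in section \ref{s:wiener} is a case of a Borel--Cantelli lemma of Philipp \cite{Ph}.

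\section{The Range of the Gaussian Limit}\label{s:results}

We regard $\mbr^N$ as a subspace of $l^2$ and write $x_{(N)}=P_{(N)}x$ for the first $N$ coordinates of $x$. The orthogonal projection onto a closed subspace $E$ is $P_E$. Let $L\subset l^2$ be a closed affine subspace of finite codimension $m\geq1$, let $z^0$ be its point of least norm, and put
$$L_0=L-z^0,\qquad U=L_0^\perp.$$
We call $L$ {\em transversal} if $P_{(k)}L=\mbr^k$ for every $k$. Equivalently, $U\cap\mbr^k=\{0\}$ for every $k$.

The measure $\mu_L$ is the Gaussian measure on $\mbr^\infty$ under which $\la h,x-z^0\ra$ has mean $0$ and variance $\norm{P_{L_0}h}^2$, for each finitely supported $h$. We write $\ovs$ for the uniform probability measure on the slice
$$S_{L_N}=L\cap S^{N-1}(\sqrt N),$$
which is nonempty for large $N$. Let $\nu_{k,N}$ and $\nu_k$ be the laws of $x_{(k)}$ under $\ovs$ and $\mu_L$. For transversal $L$, fixed $k$, and bounded Borel $\phi$, \cite[Theorem 2.1]{PS} states that
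\begin{equation}\label{E:PS}
\lim_{N\to\infty}\int\phi\,d\nu_{k,N}=\int\phi\,d\nu_k.
\end{equation}
With $\tv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, we set
$$\Delta(k,N)=\tv(\nu_{k,N},\nu_k).$$

Define symmetric operators $T_k$ on $U$ by
\begin{equation}\label{E:Tk}
\la T_ku,u\ra=\sum_{j>k}u_j^2.
\end{equation}
They decrease to $0$, and they are invertible if $L$ is transversal. For $k\leq N$ the {\em tail ratios} $\lambda(k,N)=(\lambda_0,\ldots,\lambda_m)\in(0,1]^{m+1}$ are
\begin{equation}\label{E:lambda}
\lambda_0=k/N,\qquad \lambda_1\geq\ldots\geq\lambda_m\ \hbox{ the eigenvalues of $T_k^{-1}T_N$.}
\end{equation}
Thus $\lambda_1$ is the maximum in (\ref{E:order}). Let $\cn(b,v)$ be the normal law of mean $b$ and variance $v$, let $\gamma_k=\cn(0,1)^{\otimes k}$, and put
\begin{equation}\label{E:Psi}
\Psi(\lambda)=\tv\Bigl(\bigotimes_{i=0}^m\cn(0,1-\lambda_i),\ \gamma_{m+1}\Bigr).
\end{equation}
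By Lemma \ref{L:gauss}(i) there are absolute constants $c,C>0$ with
\begin{equation}\label{E:Psiorder}
c\max_i\lambda_i\leq\Psi(\lambda)\leq C\sum_i\lambda_i.
\end{equation}

\begin{theorem}\label{T:TV}
Let $L$ be transversal and of finite codimension $m$. Then
$$\lim_{k\to\infty}\ \sup_{N\geq k}\left|\frac{\Delta(k,N)}{\Psi\bigl(\lambda(k,N)\bigr)}-1\right|=0.$$
In particular (\ref{E:order}) holds for $N\geq k\geq k_0(L)$, with constants depending only on $m$.
\end{theorem}

For example, the hyperplane with normal $u_j=j^{-a}$, where $a>1/2$, has $\Delta\asymp(k/N)^{\min(1,2a-1)}$. The one with normal $u_j=1/(\sqrt j\log(j+1))$ has $\Delta\asymp\log k/\log N$, so its range is exactly $k=N^{o(1)}$.

A {\em schedule} is a sequence of pairs of integers $(k_n,N_n)$ with $k_n\leq N_n$ and $k_n\to\infty$. Its {\em defect} $r$, relative to $L$, is the largest number of coordinates equal to $1$ in a limit point of the sequence $\lambda(k_n,N_n)$.

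The Ornstein--Uhlenbeck semigroup of $\mu_L$ is
$$O_tf(x)=\int f\Bigl(z^0+e^{-t}(x-z^0)+\sqrt{1-e^{-2t}}\,(x'-z^0)\Bigr)\,d\mu_L(x').$$
Let $\ca$ be its generator. For $s\geq0$ and $1<p<\infty$ we put $\mbd^{s,p}=(I-\ca)^{-s/2}L^p(\mu_L)$, with norm $\norm f_{s,p}=\norm{(I-\ca)^{s/2}f}_p$. For $f\in L^1(\mu_L)$ let $f_k$ be the conditional expectation of $f$ given $x_{(k)}$, viewed as a function on $\mbr^k$. Since $O_t$ is symmetric and preserves functions of $x_{(k)}$, it commutes with $f\mapsto f_k$. The measure $\nu_{k,N}$ may be singular, as it is for $k=N$, so we define the slice mean by
\begin{equation}\label{E:M}
M_{k,N}f=\lim_{t\downarrow0}\int O_tf_k\,d\nu_{k,N}
\end{equation}
when this limit exists. It is the ordinary integral $\int f_k\,d\nu_{k,N}$ if $f_k$ is bounded and continuous, or if $\nu_{k,N}$ has a bounded density with respect to $\nu_k$. We say that {\em the Gaussian limit holds for $f$} if $M_{k_n,N_n}f$ exists for large $n$ and converges to $\int f\,d\mu_L$.

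\begin{theorem}\label{T:Sob}
Let $L$ be transversal and of finite codimension, let $(k_n,N_n)$ be a schedule of defect $r$, and let $1<p<\infty$.
\begin{itemize}
\item[(i)] If $r=0$, the Gaussian limit holds for every $f\in L^1(\mu_L)$.
\item[(ii)] If $sp>r$, it holds for every $f\in\mbd^{s,p}$.
\item[(iii)] If $r\geq1$ and $\epsilon>0$, there is an $f\in\mbd^{r/p,p}$, with $0\leq f\leq1$ and every $f_k$ continuous, such that
$$\int f\,d\mu_L\leq\norm f_{r/p,p}\leq\epsilon\qquad\hbox{and}\qquad\limsup_{n\to\infty}M_{k_n,N_n}f=1.$$
\end{itemize}
\end{theorem}

Thus $sp>m+1$ suffices for every schedule. When $k_n=N_n$ all the tail ratios equal $1$, and this condition is also necessary. When $\limsup k_n/N_n<1$ the condition $sp>m$ suffices. Part (ii) of the next result shows that it cannot be weakened, for general $L$, by making $k_n$ grow more slowly.

\begin{theorem}\label{T:examples}
Let $(k_n,N_n)$ be any schedule.
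\begin{itemize}
\item[(i)] There is a hyperplane through $0$, whose normal has positive non-increasing coordinates, for which $\Delta(k_n,N_n)\to1$.
\item[(ii)] For all $(u^1,\ldots,u^m)$ in a dense $G_\delta$ subset of $(l^2)^m$, every translate of $\{u^1,\ldots,u^m\}^\perp$ is transversal, has codimension $m$, and gives the schedule a defect $r\geq m$.
\item[(iii)] For each $m\geq2$ there is a transversal $L$ of codimension $m$ with $\limsup\Delta(k_n,N_n)=1$, such that each closed affine subspace $L'$ with $L\subsetneq L'\subsetneq l^2$ has $\Delta(k,N)\asymp k/N$ for $N\geq k\geq k_0(L')$. The constants may depend on $L'$.
\end{itemize}
\end{theorem}

The application to pinned Brownian motion is Theorem \ref{T:Wiener}.

\section{Coordinates on a Spherical Slice}\label{s:coord}

Theorems \ref{T:TV} and \ref{T:Sob} both rest on a choice of coordinates that is made in Theorem \ref{T:normal} below. In sections \ref{s:coord} to \ref{s:sob} we fix a transversal $L$, and $k$ is large. Constants may depend on $L$ and on any fixed parameters, but not on $k$ or $N$. The symbol $o(\cdot)$ refers to $k\to\infty$, uniformly in $N\geq k$. We put
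$$E_N=L_0\cap\mbr^N,\qquad F_k=P_{L_0}(\mbr^k).$$
Transversality gives $\dim F_k=k$, and $\dim E_N=N-m$ by Lemma \ref{L:linalg}.

\subsection{A normal form}

\begin{theorem}\label{T:normal}
For large $k$ and $N\geq k$ there is an invertible affine map $x_{(k)}\mapsto y=(y_1,\ldots,y_k)$ such that $y$ has law $\gamma_k$ under $\mu_L$, while under $\ovs$
\begin{equation}\label{E:normal}
y_i=\sqrt{\kappa_i}\,\beta_i+\sqrt{1-\kappa_i}\,\la\zeta,e'_i\ra\qquad(1\leq i\leq k).
\end{equation}
Here $\zeta$ is uniform on the sphere of center $0$ and radius $R$ in $E_N$. The numbers $\kappa_i\in[0,1]$ and $\beta_i$ vanish for $i>m$. The vector $e'_i\in E_N$ is $0$ if $\kappa_i=1$, and the remaining $e'_i$ are orthonormal. Moreover,
\begin{equation}\label{E:params}
R^2=N+O(1),\qquad \kappa_i=(1+o(1))\lambda_i\quad(1\leq i\leq m),\qquad\sum_i\beta_i^2=o(\lambda_1).
\end{equation}
\end{theorem}

\begin{proof}
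We use the operators
$$A_N=P_{(N)}(I-T_N)^{-1}:U\to\mbr^N,\qquad B_N=(I-T_N)^{-1}-I:U\to U,$$
whose properties are collected in Lemma \ref{L:linalg}. Choose a basis $a_1,\ldots,a_m$ of $U$ with
$$\la B_ka_i,a_j\ra=\delta_{ij},\qquad\la B_Na_i,a_j\ra=\kappa_i\delta_{ij},\qquad\kappa_1\geq\ldots\geq\kappa_m.$$
By Lemma \ref{L:linalg}(iv) and the min-max principle, $\kappa_i\leq1$ and
$$1-\norm{T_k}\leq\kappa_i/\lambda_i\leq(1-\norm{T_k})^{-1}.$$

Put $h_i=A_ka_i$ for $i\leq m$, and let $h_{m+1},\ldots,h_k$ be an orthonormal basis of $E_k$. These $k$ vectors form a basis of $\mbr^k$. Let
$$y_i=\la h_i,x-z^0\ra,\qquad e_i=P_{L_0}h_i.$$
Then $e_i=A_ka_i-a_i$ for $i\leq m$ and $e_i=h_i$ for $i>m$. By Lemma \ref{L:linalg}(ii) the $e_i$ are orthonormal, so $y$ has law $\gamma_k$ under $\mu_L$.

For $i\leq m$, Lemma \ref{L:linalg}(iii) shows that the component of $e_i$ orthogonal to $E_N$ is $A_Na_i-a_i$. These components are mutually orthogonal, with squared norms $\kappa_i$. For $i>m$ we have $e_i\in E_N$. Consequently the vectors $P_{E_N}e_i$ are mutually orthogonal too, and we can write
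$$e_i=\sqrt{1-\kappa_i}\,e'_i+\sqrt{\kappa_i}\,e''_i,$$
with $e'_i$ as in the statement and $e''_1,\ldots,e''_m$ orthonormal in $L_0\ominus E_N$.

The point $A_Nz^0$ lies in $L\cap\mbr^N$ and is orthogonal to $E_N$, so it is the center of the slice. With $w=A_Nz^0-z^0\in L_0\ominus E_N$, a uniform point of the slice is $x=z^0+w+\zeta$, and $R^2=N-\norm{z^0}^2-\norm w^2$. Since $w+\zeta\in L_0$ we have $y_i=\la e_i,w+\zeta\ra$. This is (\ref{E:normal}) with $\beta_i=\la e''_i,w\ra$. Finally, $B_N\leq2T_N\leq2\lambda_1T_k$, whence
$$\sum_i\beta_i^2\leq\norm w^2=\la B_Nz^0,z^0\ra\leq2\lambda_1\norm{T_k}\norm{z^0}^2=o(\lambda_1).\qedhere$$
\end{proof}

\subsection{The variables that detect the slice}
Let $k'=k-m$. To $y_1,\ldots,y_m$ we adjoin the radial variable
\begin{equation}\label{E:y0}
y_0=\frac{y_{m+1}^2+\ldots+y_k^2-k'}{\sqrt{2k'}}.
\end{equation}
Conditional laws of $\mu_L$ given $x_{(l)}$ are always taken in their Gaussian version. This is defined for every value of $x_{(l)}$; its mean is affine in $x_{(l)}$ and its covariance is constant.

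\begin{lemma}\label{L:stat}
For large $k$ and $N\geq k$:
\begin{itemize}
\item[(i)] under $\mu_L$ the variables $y_0,\ldots,y_m$ are independent, with densities at most $C$;
\item[(ii)] $\int y_i^2\,d\ovs\leq C(1-\lambda_i)+o(1)$ for $0\leq i\leq m$;
\item[(iii)] if $l$ is fixed and $k\geq k_1(l)$, then under $\mu_L$, given any value of $x_{(l)}$, each of $y_0,\ldots,y_m$ has conditional density at most $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Theorem \ref{T:normal} and Lemma \ref{L:gauss}(ii).

For $i\geq1$ the integral in (ii) equals $\kappa_i\beta_i^2+(1-\kappa_i)R^2/(N-m)$, and (\ref{E:params}) applies. Under $\ovs$ the sum $\sum_{i>m}y_i^2$ is $R^2$ times a beta variable with parameters $k'/2$ and $(N-k)/2$; when $N=k$ it is the constant $R^2$. Hence
\begin{equation}\label{E:beta}
\mbe\sum_{i>m}y_i^2=k'+O(1),\qquad{\rm Var}\sum_{i>m}y_i^2\leq Ck'\,\frac{N-k}N.
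\end{equation}
This gives (ii) for $i=0$.

For (iii), let first $i\geq1$. The conditional variance of $y_i$ is $1-\norm{P_{F_l}e_i}^2$. The unit vector $e_i$ is orthogonal to $E_k$. By Lemma \ref{L:linalg}(ii) and (iii), the distance from any fixed vector of $F_l$ to $E_k$ tends to $0$. So the conditional variance tends to $1$. For $i=0$, observe that $\sum_{i>m}y_i^2$ does not depend on the orthonormal basis chosen in $E_k$. We may take at least $k'-l$ of the basis vectors orthogonal to $F_l$. The corresponding $y_i$ are independent of $x_{(l)}$ and the other $y_i$ jointly. Conditionally, therefore, the sum has an independent $\chi^2$ summand with $k'-l$ degrees of freedom, and Lemma \ref{L:gauss}(ii) applies.
\end{proof}

\section{Limit of the total variation distance}\label{s:tv}

In this section we prove Theorem \ref{T:TV}. By compactness it is enough to show that $\Delta/\Psi\to1$ along any schedule for which $\lambda$ converges.

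Suppose that some $\lambda_i\to1$. By Lemma \ref{L:stat}, $y_i\to0$ in probability under $\ovs$, while its density under $\mu_L$ stays bounded. So $\Delta\to1$. The $i$-th coordinate in (\ref{E:Psi}) shows in the same way that $\Psi\to1$.

For the rest of the section we may thus assume that all $\lambda_i$ and $\kappa_i$ are at most $1-\delta$, for a fixed $\delta>0$. In view of (\ref{E:Psiorder}), what we need is
\begin{equation}\label{E:goal}
\Delta=\Psi(\lambda)+o(\lambda_0+\lambda_1).
\end{equation}

\subsection{Separating the linear variables}
Now all the $e'_i$ are orthonormal. Put $X_i=\la\zeta,e'_i\ra$ and $X'=(X_{m+1},\ldots,X_k)$, and let $\pi$ be the law of $X'$. Given $X'$, the variables $X_1,\ldots,X_m$ are $m$ coordinates of a uniform point on a sphere in $\mbr^{N-k}$. Write the squared radius of that sphere as
$$R^2-\norm{X'}^2=(N-k)V.$$
By (\ref{E:beta}) and $N-k\geq\delta N$, we have $\mbe|V-1|\leq C\sqrt k/N$.

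We use the inequality of \cite{DF87}: if $m\leq d-4$, then $m$ coordinates of a uniform point on the sphere of radius $\sqrt{dV}$ in $\mbr^d$ have a law within total variation distance $2(m+3)/(d-m-3)$ of $\cn(0,V)^{\otimes m}$. Taking $d=N-k$ and applying Lemma \ref{L:gauss}(i), we find that the law of $(X_1,\ldots,X_k)$ is within
$$C/N+C\,\mbe|V-1|=o(\lambda_0)$$
of $\gamma_m\otimes\pi$. Next we apply the map (\ref{E:normal}). By (\ref{E:params}), both $\sqrt{\kappa_i}\beta_i$ and $\kappa_i-\lambda_i$ are $o(\lambda_1)$ for $1\leq i\leq m$. A second use of Lemma \ref{L:gauss}(i) gives
\begin{equation}\label{E:sep}
\Delta=\tv\Bigl(\bigotimes_{i=1}^m\cn(0,1-\lambda_i)\otimes\pi,\ \gamma_k\Bigr)+o(\lambda_0+\lambda_1).
\end{equation}

\subsection{The radial factor}\label{ss:radial}
The Lebesgue density of $\pi$ is proportional to $(R^2-\norm x^2)_+^{(N-k-2)/2}$. Put
$$D=R^2-k'=N-k+O(1),\qquad\vartheta=\frac{\sqrt{2k'}}D\,y_0,\qquad a=\frac{\lambda_0}{1-\lambda_0}=\frac k{N-k}.$$
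Since $\sum_{i>m}y_i^2=k'+D\vartheta$, the density $g=d\pi/d\gamma_{k'}$ is proportional to $e^\psi$, where
$$\psi=\frac{N-k-2}2\log(1-\vartheta)+\frac{D\vartheta}2=\frac{N-k-2}2\bigl(\log(1-\vartheta)+\vartheta\bigr)+O(|\vartheta|)$$
for $\vartheta<1$, and $\psi=-\infty$ otherwise. Always $\vartheta\geq-k'/D\geq-C$, and so $\psi\leq C$. On the set $|\vartheta|\leq1/2$, Taylor's formula yields
$$\Bigl|\psi+\frac{ay_0^2}2\Bigr|\leq C\Bigl(|\vartheta|+\frac{ay_0^2}k+N|\vartheta|^3\Bigr)\leq\frac{C\lambda_0}{\sqrt k}\bigl(1+|y_0|^3\bigr).$$
Under $\gamma_{k'}$ the variable $y_0$ has variance $1$ and bounded fourth moment. In particular $|\vartheta|>1/2$ has probability at most $Ck/N^2$. With expectations now taken under $\gamma_{k'}$, we obtain
\begin{equation}\label{E:psi}
\mbe\bigl|e^\psi-e^{-ay_0^2/2}\bigr|\leq C\lambda_0/\sqrt k.
\end{equation}

By the central limit theorem and the Skorokhod representation, the variables $y_0$ can be realized on one probability space so that they converge almost surely to a standard normal $\xi_0$. As $\mbe y_0^2=\mbe\xi_0^2$, Scheff\'e's lemma gives $\mbe|y_0^2-\xi_0^2|\to0$. Together with (\ref{E:psi}) this shows that
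$$\mbe\bigl|e^\psi-e^{-a\xi_0^2/2}\bigr|=o(\lambda_0).$$
Let $\ell_i$ be the density of $\cn(0,1-\lambda_i)$ with respect to $\gamma_1$. Then $\ell_0(\xi_0)$ is $e^{-a\xi_0^2/2}$ divided by its mean, and that mean is $\sqrt{1-\lambda_0}\geq\sqrt\delta$. Normalizing both functions, we conclude that
\begin{equation}\label{E:gl}
\mbe|g-\ell_0(\xi_0)|=o(\lambda_0).
\end{equation}

\subsection{Proof of Theorem \ref{T:TV}}
Let $\xi_1,\ldots,\xi_m$ be independent standard normal variables, independent of $(y_0,\xi_0)$, and let $\ell=\prod_{i=1}^m\ell_i(\xi_i)$. The distance on the right of (\ref{E:sep}) is $\frac12\mbe|g\ell-1|$, whereas $\Psi(\lambda)=\frac12\mbe|\ell_0(\xi_0)\ell-1|$. Since $\mbe\ell=1$, these differ by $o(\lambda_0)$, by (\ref{E:gl}). This proves (\ref{E:goal}), and with it the theorem.\qed

\section{Functions of infinitely many variables}\label{s:sob}

In this section we prove Theorem \ref{T:Sob}. Let $\rho_t$ be the density of the smoothed slice measure with respect to $\nu_k$, so that
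$$\int O_t\phi\,d\nu_{k,N}=\int\phi\,\rho_t\,d\nu_k\qquad(t>0).$$

\subsection{The smoothed slice}
The following bound is the one a linear subspace of codimension $r$ would satisfy.

\begin{prop}\label{P:rho}
For each $\delta>0$ there are $C$ and $k_0$ with the following property. If $N\geq k\geq k_0$ and at most $r$ of $\lambda_0,\ldots,\lambda_m$ exceed $1-\delta$, then
$$\norm{\rho_t}_\infty\leq C(1-e^{-2t})^{-r/2}\qquad\hbox{for all $t>0$.}$$
\end{prop}

\begin{proof}
We work in the coordinates $y$. Put $\tau=e^{-t}$ and $v=1-\tau^2$. Let $\eta$ and $\xi$ be independent standard Gaussian vectors in $E_N$ and $\mbr^k$, and set
$$W_i=\tau\bigl(\sqrt{\kappa_i}\,\beta_i+\sqrt{1-\kappa_i}\,\la\eta,e'_i\ra\bigr)+\sqrt v\,\xi_i.$$
By (\ref{E:normal}), $\rho_t\gamma_k$ is the law of $W$ conditioned on $\norm\eta=R$. The pair $(\eta,W)$ has a nondegenerate Gaussian density. Integrating it over the sphere $\norm\eta=R$ gives Bayes' formula
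\begin{equation}\label{E:bayes}
\rho_t(y)=q(y)\,\frac{\omega(R\mid y)}{\omega(R)}.
\end{equation}
Here $q$ is the density of $W$ with respect to $\gamma_k$, $\omega$ is the density of $\norm\eta$, and $\omega(\cdot\mid y)$ is the density of $\norm\eta$ given $W=y$. All three are continuous. By (\ref{E:params}) and Lemma \ref{L:gauss}(ii), $\omega(R)\geq c$.

The $W_i$ are independent, with laws $\cn(\tau\sqrt{\kappa_i}\beta_i,1-\tau^2\kappa_i)$. For $0<u<1$, the density of $\cn(b,1-u)$ with respect to $\gamma_1$ has maximum $(1-u)^{-1/2}e^{b^2/(2u)}$. Therefore
\begin{equation}\label{E:q}
q\leq\prod_{i=1}^m(1-\tau^2\kappa_i)^{-1/2}e^{\beta_i^2/2}.
\end{equation}
By (\ref{E:params}) the $i$-th factor is at most $Cv^{-1/2}$, and it is at most $C$ if $\lambda_i\leq1-\delta$.

It remains to prove the same alternative for $\omega(R\mid y)$, with $\lambda_0$ in place of $\lambda_i$. Complete the nonzero $e'_i$ to an orthonormal basis of $E_N$. Given $W=y$, the coordinates of $\eta$ in this basis are independent and Gaussian. The one along $e'_i$ has variance $v/(1-\tau^2\kappa_i)\geq v$. The others, at least $N-m-k$ in number, are standard.

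So, conditionally, $\eta$ has the law of $\sqrt v\,\eta'+\eta''$, where $\eta'$ is standard Gaussian and $\eta''$ is independent of it. Conditioning on $\eta''$ and using Lemma \ref{L:gauss}(iii), we get $\omega(R\mid y)\leq Cv^{-1/2}$. If $\lambda_0\leq1-\delta$, then $\norm\eta^2$ has, conditionally, an independent $\chi^2$ summand with at least $\delta N/2$ degrees of freedom. Lemma \ref{L:gauss}(ii) then gives $\omega(R\mid y)\leq CR/\sqrt{\delta N}\leq C$. Inserting these bounds and (\ref{E:q}) in (\ref{E:bayes}) finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:Sob}(i) and (ii)}
By compactness and the definition of the defect, there is a $\delta>0$ such that, for large $n$, at most $r$ coordinates of $\lambda(k_n,N_n)$ exceed $1-\delta$. Thus Proposition \ref{P:rho} applies to $(k,N)=(k_n,N_n)$.

If $r=0$, then $\rho_t\leq C$ for all $t$. As $t\downarrow0$ the measures $\rho_t\nu_k$ converge weakly to $\nu_{k,N}$, so $\nu_{k,N}\leq C\nu_k$. The functionals $M_{k_n,N_n}$ are therefore uniformly bounded on $L^1(\mu_L)$. By (\ref{E:PS}) the Gaussian limit holds for bounded continuous functions of finitely many coordinates. These are dense, and (i) follows.

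Now let $sp>r$ and $f=(I-\ca)^{-s/2}g$ with $g\in L^p(\mu_L)$. We have
$$f=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2-1}e^{-t}O_tg\,dt,\qquad\hbox{and we put}\quad K=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2-1}e^{-t}\rho_t\,dt.$$
Let $p'$ be the exponent conjugate to $p$. Since $\rho_t$ is a probability density,
$$\norm{\rho_t}_{p'}\leq\norm{\rho_t}_\infty^{1/p}\leq C\min(t,1)^{-r/(2p)}.$$
As $s>r/p$, it follows that $\norm K_{p'}\leq C$. From $O_u\rho_t=\rho_{t+u}=O_t\rho_u$ and the symmetry of the semigroup,
$$\int O_tf_k\,d\nu_{k,N}=\int(O_tg_k)K\,d\nu_k\longrightarrow\int g_kK\,d\nu_k\qquad\hbox{as $t\downarrow0$.}$$
So $M_{k,N}f$ exists and $|M_{k,N}f|\leq C\norm f_{s,p}$, uniformly for large $n$. If $g$ is a bounded continuous function of finitely many coordinates, then so is $f$, and (\ref{E:PS}) applies. Such $f$ are dense in $\mbd^{s,p}$, which proves (ii).\qed

\subsection{Cutoffs at the critical smoothness}
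Let $r\geq1$ and $s=r/p$. Passing to a subsequence of the schedule, we may assume that every $k_n$ is large and that $\lambda_i\to1$ for all $i$ in a set $J\subset\{0,\ldots,m\}$ with $r$ elements. Let
$$Y_n=(y_i)_{i\in J}:\mbr^{k_n}\to\mbr^r$$
be formed from the variables attached to $(k_n,N_n)$.

We use two standard facts, valid for $1<p<\infty$. First, the spaces $\mbd^{s,p}$, $s\geq0$, form a complex interpolation scale, as do the Bessel potential spaces $H^{s,p}(\mbr^r)$. For $\mbd^{s,p}$ this follows from the boundedness of the imaginary powers of $I-\ca$; see \cite{Cow} and \cite[\S1.15.3]{Tr}. Second, by Meyer's inequalities \cite[Chapter 5]{Bog}, the norm of integer order is equivalent to the sum of the $L^p$ norms of the Malliavin derivatives up to that order. By the Leibniz rule and interpolation, a smooth function of finitely many coordinates that is bounded together with all its derivatives is thus a bounded multiplier of $\mbd^{s,p}$.

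\begin{lemma}\label{L:cutoff}
For each $\epsilon\in(0,1/2)$ there is a smooth $\phi:\mbr^r\to[0,1]$, equal to $1$ near $0$ and vanishing outside the ball of radius $\epsilon$, with $\norm{\phi(Y_n)}_{s,p}\leq\epsilon$ for every $n$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\mbr^r\to[0,1]$ supported in the unit ball and equal to $1$ on the ball of radius $1/2$. On functions of $x_{(k)}$ the generator is $\sum_{i=1}^k(\partial_i^2-y_i\partial_i)$. By (\ref{E:y0}), on functions of $y_0,\ldots,y_m$ it becomes
$$\sum_{i=1}^m(\partial_i^2-y_i\partial_i)+2\bigl(1+\sqrt{2/k'}\,y_0\bigr)\partial_0^2-2y_0\partial_0.$$
This operator preserves functions of $(y_i)_{i\in J}$. Its coefficients and their derivatives are bounded on compact sets, uniformly in $n$. By Lemma \ref{L:stat}(i) the density of $Y_n$ is uniformly bounded as well. Hence
\begin{equation}\label{E:transfer}
\sup_n\norm{(\chi\phi)(Y_n)}_{s',p}\leq C\norm\phi_{H^{s',p}(\mbr^r)}
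\end{equation}
for $s'=0,2,4,\ldots$, and by interpolation for $s'=s$.

For $0<u<\epsilon$ the function $\chi(\cdot/u)$ has norm $O(u^{r/p-s'})$ in $H^{s',p}(\mbr^r)$. This is clear for integer $s'$ and follows for the others by interpolation. So these functions are bounded in the reflexive space $H^{s,p}(\mbr^r)$ and tend to $0$ in $L^p$ as $u\to0$. They therefore tend weakly to $0$ in $H^{s,p}(\mbr^r)$. By Mazur's lemma they have finite convex combinations $\phi$ of arbitrarily small norm. For these $\chi\phi=\phi$, and (\ref{E:transfer}) applies.
\end{proof}

\subsection{Proof of Theorem \ref{T:Sob}(iii)}
Starting from $G_0=0$, we construct
$$G_j=G_{j-1}+(1-G_{j-1})\,\phi_j(Y_{n_j}).$$
Each $G_j$ will be a smooth $[0,1]$-valued function of finitely many coordinates, with bounded derivatives of all orders. Given $G_{j-1}$, multiplication by $1-G_{j-1}$ is bounded on $\mbd^{s,p}$. So Lemma \ref{L:cutoff} provides a cutoff $\phi_j$, vanishing outside the ball of radius $2^{-j}$, with
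$$\norm{(1-G_{j-1})\phi_j(Y_n)}_{s,p}\leq2^{-j}\epsilon\qquad\hbox{for every $n$.}$$
By Lemma \ref{L:stat}(ii), $Y_n\to0$ in probability on the slices. Since $\phi_j=1$ near $0$, we can then choose $n_j>n_{j-1}$ so that
\begin{equation}\label{E:large}
\int\phi_j(Y_{n_j})\,d\nu_{k_{n_j},N_{n_j}}\geq1-1/j.
\end{equation}
The $G_j$ increase everywhere to a function $f$ with $0\leq f\leq1$ and
$$\int f\,d\mu_L\leq\norm f_p\leq\norm f_{s,p}\leq\epsilon.$$

Fix $l$, and compute conditional expectations with the Gaussian conditional laws. Each $(G_j)_l$ is continuous on $\mbr^l$. By Lemma \ref{L:stat}(iii) and the condition on the support of $\phi_j$, for large $j$ we have
$$0\leq(G_j)_l-(G_{j-1})_l\leq C2^{-j}\qquad\hbox{everywhere on $\mbr^l$.}$$
So $f_l$ is a uniform limit of continuous functions, and all slice means of $f$ are ordinary integrals. Lastly, $f\geq G_j\geq\phi_j(Y_{n_j})$, and the last function depends only on the first $k_{n_j}$ coordinates. Hence $f_{k_{n_j}}\geq\phi_j(Y_{n_j})$ everywhere, and (\ref{E:large}) gives $M_{k_{n_j},N_{n_j}}f\to1$.\qed

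\section{Subspaces for which the limit fails}\label{s:examples}

Here we prove Theorem \ref{T:examples}. By Theorem \ref{T:TV}, only the tail ratios have to be controlled.

\subsection{A hyperplane}
Since $k_n\to\infty$, there are integers $0=b_1<b_2<\ldots$, with increasing gaps, such that $k_n\leq b_l$ implies $N_n\leq b_{l+1}$. Let $T(b_l)=1/l$, extend $T$ linearly between these points, and put $u_j=\sqrt{T(j-1)-T(j)}$. The $u_j$ are positive and non-increasing, and $\sum_{j>k}u_j^2=T(k)$. If $b_{l-1}<k_n\leq b_l$, the hyperplane $u^\perp$ has
$$\lambda_1(k_n,N_n)\geq\frac{T(b_{l+1})}{T(b_{l-1})}=\frac{l-1}{l+1}.$$
So $\lambda_1\to1$, which proves (i).

\subsection{A generic subspace}
For each $k$, the tuples $(u^1,\ldots,u^m)$ whose tails beyond the index $k$ are linearly independent form a dense open set. Let $\Omega_l$ be the set of tuples such that, for some $n\geq l$, the tails beyond $k_n$ are independent and $\lambda_m(k_n,N_n)>1-1/l$. This set is open, because the $\lambda_i$ are generalized eigenvalues of the Gram matrices of the tails.

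It is also dense. Start with a finitely supported tuple, and take $n\geq l$ with $k_n$ beyond the supports. Add to each $u^i$ a small nonzero multiple of the standard basis vector of index $N_n+i$. The resulting tuple has $\lambda_m(k_n,N_n)=1$.

By Baire's theorem the intersection of all these sets is a dense $G_\delta$. Its members define transversal subspaces of codimension $m$ with $\limsup\lambda_m(k_n,N_n)=1$. This proves (ii).

\subsection{A failure that no larger subspace shares}
Let $b=m-1$. Divide the positive integers into consecutive blocks of length $b$, and let $c_j\in\{1,\ldots,b\}$ be the position of $j$ in its block. Choose a positive non-increasing sequence $\theta_j\to0$ that is constant on each block and is constant on $(k_n,N_n]$ for infinitely many $n$. For a polynomial $Q$ of degree at most $b$, define $u^Q\in l^2$ by
$$u^Q_j=Q(c_j\theta_j)/j.$$
If $Q\neq0$, then $u^Q_j\neq0$ for all large $j$. So these vectors form a space $U$ of dimension $m$, and $L=U^\perp$ is transversal. If $\theta_j=\theta$ on $(k_n,N_n]$, then $u^Q$ vanishes on that interval for $Q(x)=\prod_{c=1}^b(x-c\theta)$. Thus $\lambda_1(k_n,N_n)=1$ infinitely often, and $\limsup\Delta(k_n,N_n)=1$.

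Now let $L\subsetneq L'\subsetneq l^2$. Then $L'$ is transversal, and its normals correspond to a space of polynomials of dimension at most $b$. By row reduction this space has a basis
$$Q_d(x)=x^d+\hbox{terms of higher degree},\qquad d\in J,$$
where $|J|\leq b$. By Descartes' rule of signs, a nonzero polynomial with at most $b$ monomials has at most $b-1$ positive roots. So the matrix $(c^d)_{1\leq c\leq b,\,d\in J}$ is injective. For $Q=\sum a_dQ_d$ we have $Q(c\theta)=\sum a_d\theta^d(c^d+O(\theta))$. It follows that, for small $\theta$ and uniformly in $(a_d)$,
$$\sum_{c=1}^bQ(c\theta)^2\asymp e(\theta),\qquad\hbox{where }e(\theta)=\sum_{d\in J}a_d^2\theta^{2d}.$$
The function $e$ is non-decreasing. For large $k$ and $N\geq2k$ we therefore have
$$\sum_{j>N}(u^Q_j)^2\leq\frac{Ce(\theta_N)}N,\qquad\sum_{j>k}(u^Q_j)^2\geq\frac{e(\theta_N)}{Ck};$$
the second bound comes from the complete blocks in $(k,2k]$. Hence $\lambda_1\leq Ck/N$ for $L'$. The same bound is trivial for $N<2k$, and (\ref{E:order}) completes the proof of (iii).\qed

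\section{The result in Classical Wiener Space}\label{s:wiener}

Let $H$ be the space of absolutely continuous paths $h$ on $[0,1]$ with $h(0)=0$ and $\norm h^2=\int_0^1h'(t)^2\,dt<\infty$. We identify $H$ with $l^2$ by means of the primitives of the Haar functions, in their usual order. When $N$ is a power of $2$, the subspace $\mbr^N$ consists of the polygonal paths with nodes at the multiples of $1/N$. The sphere $S^{N-1}(\sqrt N)$ consists of those whose $N$ increments have squares summing to $1$.

Let $t_1,\ldots,t_m\in(0,1)$ be distinct and not dyadic rationals, and let
\begin{equation}\label{E:pinned}
L=\{h\in H:\ h(t_1)=p_1,\ldots,h(t_m)=p_m\}.
\end{equation}
Then $\mu_L$ corresponds to Brownian motion pinned at these times. For $k$ a power of $2$, knowing $x_{(k)}$ amounts to knowing the path at the multiples of $1/k$.

\begin{theorem}\label{T:Wiener}
Let $k_n=2^n$, and let $N_n\geq k_n$ be powers of $2$ with $\alpha_n=k_n/N_n\to0$. For Lebesgue almost every $(t_1,\ldots,t_m)$, and all $p_1,\ldots,p_m$, the subspace (\ref{E:pinned}) is transversal and the defect of the schedule is
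$$r=\max\Bigl\{l\in\{0,\ldots,m\}:\ \sum_n\alpha_n^l=\infty\Bigr\}.$$
For these times, $\Delta(k_n,N_n)\to0$ if $\sum_n\alpha_n<\infty$, and $\limsup\Delta(k_n,N_n)=1$ otherwise.
\end{theorem}

\begin{proof}
The space $U$ is spanned by the paths $u^i=\min(\cdot,t_i)$. Let $k$ be a power of $2$. The derivative of $u^i-P_{(k)}u^i$ is $1_{[0,t_i]}$ minus its averages over the dyadic intervals of length $1/k$. It is supported in the interval containing $t_i$. Its squared norm is $v(kt_i)/k>0$, where $v(x)=\{x\}(1-\{x\})$ and $\{x\}$ is the fractional part. For large $k$ these $m$ intervals are distinct. Hence $L$ is transversal, and for large $n$ the ratios $\lambda_1,\ldots,\lambda_m$ are, in some order, the numbers
$$\Lambda_n(t_i)=\alpha_n\,\frac{v(N_nt_i)}{v(k_nt_i)}.$$
Also $\lambda_0=\alpha_n\to0$. We now regard the $t_i$ as independent uniform variables.

We have $\frac12{\rm dist}(x,{\mathbb Z})\leq v(x)\leq\frac14$, and so $\mbp(\Lambda_n(t_i)>\delta)\leq\alpha_n/\delta$. Suppose $\sum\alpha_n^l<\infty$. By the Borel--Cantelli lemma, almost surely, for every $\delta>0$ fewer than $l$ of the $\Lambda_n(t_i)$ exceed $\delta$ once $n$ is large. Thus $r<l$. When $l=1$ this says that $\lambda_1\to0$, and then $\Delta\to0$ by Theorem \ref{T:TV}.

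Suppose instead that $\sum\alpha_n^l=\infty$, where $1\leq l\leq m$. Choose positive integers $D_n$ with $2^{-D_n}=o(\alpha_n)$ and $\sum2^{-lD_n}=\infty$. Let $\Omega_n$ be the event that the binary digits of $t_1,\ldots,t_l$ in places $n+1,\ldots,n+D_n$ all vanish, so that $\mbp(\Omega_n)=2^{-lD_n}$. On $\Omega_n$, for $i\leq l$ and large $n$, the number $x=\{k_nt_i\}$ is less than $2^{-D_n}$, and $\{N_nt_i\}=x/\alpha_n$. Therefore
$$\Lambda_n(t_i)=\frac{1-x/\alpha_n}{1-x}\geq1-\frac{2^{-D_n}}{\alpha_n}=1-o(1).$$
So $r\geq l$ if infinitely many $\Omega_n$ occur.

Let $n<n'$. If $n'\geq n+D_n$, the events $\Omega_n$ and $\Omega_{n'}$ are independent. If not, $\Omega_n$ forces the digits in places $n+1,\ldots,n'$ to vanish, and
$$\mbp(\Omega_n\cap\Omega_{n'})\leq2^{-(n'-n)}\mbp(\Omega_{n'}).$$
Consequently the variance of $\sum_{n\leq M}1_{\Omega_n}$ is at most three times its mean. The mean tends to infinity with $M$, so by Chebyshev's inequality infinitely many $\Omega_n$ occur almost surely. This proves the formula for $r$. Finally, $r\geq1$ implies $\limsup\Delta=1$, by Theorem \ref{T:TV}.
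\end{proof}

If $N_n\asymp k_n(\log k_n)^a$, then $\alpha_n\asymp n^{-a}$, and we obtain the value $r=\min(m,\lfloor1/a\rfloor)$ stated in the introduction.

\section{Some linear algebra and Gaussian estimates}\label{s:aux}

We finish with the two elementary lemmas used above.

\subsection{Truncating the normal space}

\begin{lemma}\label{L:linalg}
Suppose $\norm{T_k}\leq1/2$ and $N\geq k$. On $U$ define $A_N=P_{(N)}(I-T_N)^{-1}$ and $B_N=(I-T_N)^{-1}-I$. Then:
\begin{itemize}
\item[(i)] $P_UA_N=I$, and $\mbr^N$ is the orthogonal direct sum of $E_N$ and $A_NU$;
\item[(ii)] for $a\in U$, the vector $A_Na-a$ lies in $L_0\ominus E_N$ and has squared norm $\la B_Na,a\ra$;
\item[(iii)] if $h\in\mbr^N$ and $a=P_Uh$, then $P_{L_0}h=P_{E_N}h+(A_Na-a)$;
\item[(iv)] $T_N\leq B_N\leq(1-\norm{T_k})^{-1}T_N$ and $B_N\leq B_k$.
\end{itemize}
\end{lemma}

\begin{proof}
On $U$ we have $I-T_N=P_UP_{(N)}$, which gives $P_UA_N=I$. A vector of $\mbr^N$ belongs to $L_0$ exactly when it is orthogonal to $P_{(N)}U=A_NU$. This proves (i).

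By (i), $A_Na-a=P_{L_0}A_Na$, and both $A_Na$ and $a$ are orthogonal to $E_N$. Moreover $\norm{A_Na}^2=\la(I-T_N)^{-1}a,a\ra$. Subtracting $\norm a^2$ gives (ii).

For (iii), write $h=P_{E_N}h+A_Na'$ with $a'\in U$. Applying $P_U$ shows that $a'=a$, and it remains to use $P_{L_0}h=h-a$.

Part (iv) follows from $B_N=T_N(I-T_N)^{-1}$, from $0\leq T_N\leq T_k$, and from the fact that inversion reverses the order of positive operators.
\end{proof}

\subsection{One-dimensional laws}

\begin{lemma}\label{L:gauss}
The following hold with absolute constants $c,C>0$.
\begin{itemize}
\item[(i)] For $b\in\mbr$, $v\geq0$, $v'>0$ and $0\leq u\leq1$,
\begin{align*}
\tv\bigl(\cn(b,v),\cn(0,v')\bigr)&\leq C\bigl(|b|/\sqrt{v'}+|v/v'-1|\bigr),\\
\tv\bigl(\cn(0,1-u),\gamma_1\bigr)&\geq cu.
\end{align*}
\item[(ii)] Let $\eta$ be standard Gaussian in $\mbr^d$. For $d\geq2$ the density of $\norm\eta^2$ is at most $C/\sqrt d$. For $d\geq1$ the density of $\norm\eta$ is at most $C$, and its value at a point $R>0$ with $R^2=d+O(1)$ tends to $\pi^{-1/2}$ as $d\to\infty$.
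\item[(iii)] For every $a\in\mbr^d$, the density of $\norm{a+\eta}$ is at most $C$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) we may scale so that $v'=1$. The upper bound is trivial if $|v-1|\geq1/2$. Otherwise it holds because the derivatives of the normal density with respect to $b$ and $v$ have bounded $L^1$ norms. For the lower bound, compare the measures of $[-1,1]$ and use $(1-u)^{-1/2}\geq1+u/2$.

The density of $\norm\eta^2$ is $x^{d/2-1}e^{-x/2}/(2^{d/2}\Gamma(d/2))$, which for $d\geq2$ is largest at $d-2$. The density of $\norm\eta$ is largest at $\sqrt{d-1}$. All the claims in (ii) now follow from Stirling's formula.

The noncentral $\chi^2$ law of $\norm{a+\eta}^2$ is a Poisson mixture of central $\chi^2$ laws with $d,d+2,d+4,\ldots$ degrees of freedom. So (iii) follows from (ii).
\end{proof}

\end{document}
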